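# Resilient Output Containment with Minimum Disclosure of Quasi-Periodic Leader Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much of the leaders' dynamics a network must reveal in order to achieve output containment. The leaders form independent teams driven by quasi-periodic exosystems, including marginally stable linear ones. The output maps are public, whereas the frequencies are secret and have a bounded density with bounded support. The followers are heterogeneous minimum-phase linear systems under actuator attacks, connected by a fixed leader-rooted digraph. An internal model principle for containment is proved first: for rationally independent frequencies, every contained trajectory carries spectral lines at integer combinations of them, prescribed by one of finitely many lists. The least information leaked by time $T$ to an eavesdropper who reads all messages is then shown to be $(\kappa+o(1))\log_2T$ bits, for every positive containment residual outside a finite set. The integer $\kappa$ is determined by the residual, the hull geometry, and the graph. The lower bound covers nonlinear and randomized protocols, and a resilient two-layer architecture attains it. Finally, a sharp residual threshold decides whether the eavesdropper can excite a resonance with prescribed leader modes. For some linear formations with $n\ge2$ modes, conventional containment exposes all $n$ frequencies, although disclosing their sum is enough.

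## I. INTRODUCTION

In multi-agent systems, containment control steers the followers into the moving convex hull of several leaders [2]. When the mission is security critical, the leaders' model is itself an asset. Its eigenvalues make long-term prediction possible. They are also the data needed for internal-model attacks, in which a bounded injection resonates with a mode carried by the network [3]. Motivated by such threats, Nematollahi, Khorasani, and Meskin [1] formulated containment under undisclosed leader dynamics and actuator attacks, and gave a two-layer controller that uses no leader model.

A controller that does not use the model, however, need not keep it secret. In [1], as in [4], each follower's command converges to a fixed convex combination of the leaders. Every mode present in that combination reappears in the follower's output, where a periodogram finds it. The possibility of identifying an eigenvalue by eavesdropping on a standard consensus protocol was already noted in [3]. On the other hand, containment lets a follower move anywhere in a set, and this freedom could be spent on concealment. The question behind [1] therefore remains: which part of the leaders' dynamics can actually stay undisclosed?

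When a single point must be tracked, the internal model principles for linear regulation [5] and synchronization [6] require a copy of the generating dynamics. These results do not apply to a set-valued objective, for which a partial model, or a nonlinear function of the model, may be enough.

Privacy-preserving consensus protocols protect initial states or local inputs [7], [8]. The secrecy of system models has been studied through inference attacks [9], Fisher-information penalties [10], and model randomization [11]. The closest information-theoretic formulation is that of Liao, Kosut, Sankar, and Calmon [12], who express the least leakage under a hard distortion constraint as a variational problem. Their formula concerns a single release of data. It does not identify how the leakage of a dynamical system grows with time, or which functions of the model are released. We are not aware of such a characterization for containment.

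This work gives one for quasi-periodic leaders with public output maps and random secret frequencies. Four contributions are made. First, an internal model principle for containment is established without any restriction on the controller (Theorem 1). Second, every protocol on a leader-rooted digraph is shown to leak at least $(\kappa-o(1))\log_2T$ bits through its messages, where $\kappa$ is a geometric integer (Theorem 2). It vanishes only when a motionless follower would already be contained. Third, for the followers and attacks of [1], a resilient architecture attains this rate at every positive residual outside a finite set (Theorem 3 and Corollary 2). It sends $\kappa$ bits whenever the elapsed time doubles. Finally, a residual threshold is found above which resonant injections can be prevented, and below which they succeed almost surely against every protocol (Theorem 4).

Several tools are borrowed. The passage from a trajectory to a limiting joint measure follows the idea of joinings [13]. The count of spectral peaks is Gallagher's large-sieve argument [14], and the information bound is a list form of Fano's inequality [15]. Successively refined messages are familiar from quantized control [16]. The local recovery controller is taken from [1].

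## II. PROBLEM FORMULATION

Throughout, $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $\mathbb T^n$ carries the uniform probability measure. The closed unit ball of $\mathbb R^m$ is $\mathbb B$, the standard basis vectors are $e_j$, and $\mathrm i=\sqrt{-1}$. Logarithms and mutual information $I(\cdot\,;\cdot)$ are in base two.

### A. Network Topology

A set $\mathcal F$ of $M$ followers and a set $\mathcal T$ of $N$ leaders communicate over a fixed digraph. Leaders have no incoming edges.

**Assumption 1.** Every follower is reachable from some leader.

The leaders are partitioned into teams $g=1,\dots,G$, and the members of a team share one exosystem. The case $G=1$ is that of a common exosystem, while $G=N$ describes independent heterogeneous leaders. Let $\mathcal U_i$ be the set of teams containing a leader from which follower $i$ is reachable.

### B. Followers' Dynamics and Actuator Attacks

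The plant and attack models are those of [1]. Follower $i$ has the normal form

$$
\dot x_i=A_ix_i+B_i(L_i\eta_i+\psi_iu_i),\qquad
\dot\eta_i=\Gamma_i\eta_i+\Lambda_iy_i,\qquad y_i=C_ix_i\in\mathbb R^m ,
$$

where $(A_i,B_i,C_i)$ consists of $m$ integrator chains of lengths $d_1^i,\dots,d_m^i$. The compromised input is

$$
u_i=u_{i,\mathrm{nom}}+K_i^x(x_i,t)x_i+K_i^u(t)u_{i,\mathrm{nom}}+w_i(t).
$$

**Assumption 2.** The plant matrices are known, $\psi_i$ is invertible, $\Gamma_i$ is Hurwitz, and $x_i$ is measured.

**Assumption 3.** The signals $K_i^u$ and $w_i$ are continuous and bounded, and the symmetric part of $I_m+\psi_iK_i^u\psi_i^{-1}$ is uniformly positive definite. The map $K_i^x$ is Carathéodory and locally Lipschitz in $x_i$, with a locally integrable modulus. Its norm is at most an unknown multiple of a known envelope. The envelope is continuous, locally Lipschitz in $x_i$, and bounded on bounded sets of $x_i$ uniformly in time.

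These two assumptions are needed only for the construction. The lower bounds hold for arbitrary followers with continuous outputs.

### C. Leaders' Dynamics

Team $g$ knows its frequency vector $\omega^g\in\mathbb R^{n_g}$ and its phase $\theta^g\in\mathbb T^{n_g}$. Its leaders move according to

$$
\phi_\ell(t)=f_\ell(\theta^g+\omega^gt)\in\mathbb R^m. \tag{1}
$$

**Assumption 4.** The maps $f_\ell$ are continuous and public. The vectors $\omega^1,\dots,\omega^G,\theta^1,\dots,\theta^G$ are random and mutually independent, with public laws. Each $\omega^g$ has a bounded density with bounded support.

We stack the blocks into $\omega=(\omega_1,\dots,\omega_n)$ and $\theta\in\mathbb T^n$, where $n=\sum_gn_g$, and regard each $f_\ell$ as a map on $\mathbb T^n$. Almost surely $\omega$ is *nonresonant*, meaning that $k\cdot\omega\ne0$ for every nonzero $k\in\mathbb Z^n$.

A marginally stable linear exosystem with eigenvalues $0,\pm\mathrm i\omega_j$ gives maps $f_\ell(\vartheta)$ that are affine in $\cos\vartheta_j$ and $\sin\vartheta_j$. Other maps describe nonlinear oscillators and modulated formations. When the $f_\ell$ are Lipschitz, the trajectories (1) belong to the class considered in [1].

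Define

$$
K(\vartheta)=\operatorname{co}\{f_\ell(\vartheta):\ell\in\mathcal T\},\qquad K_\varepsilon(\vartheta)=K(\vartheta)+\varepsilon\mathbb B .
$$

A continuous trajectory $y$ is *$\varepsilon$-contained* if

$$
\limsup_{t\to\infty}\operatorname{dist}\bigl(y(t),K(\theta+\omega t)\bigr)\le\varepsilon . \tag{2}
$$

### D. Protocols and Eavesdropper

A protocol specifies what the leaders transmit and how the followers react. It may be nonlinear, time varying, randomized, or infinite dimensional, with messages of any size. Let $Z_T^g$ be the record of everything the followers receive from team $g$ during $[0,T]$, including any measurements of leader positions. Only the flow of information is restricted.

**Assumption 5.** There are random seeds $\varrho^0,\dots,\varrho^G$, independent of one another and of $(\omega,\theta)$. The record $Z_T^g$ takes values in a standard Borel space and is a measurable function of $(\omega^g,\theta^g,\varrho^g)$. In attack-free operation, $y_i|_{[0,T]}$ is a measurable function of $\varrho^0$ and $(Z_T^g)_{g\in\mathcal U_i}$.

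The seed $\varrho^0$ contains the followers' initial states and randomization. Different teams share no secret keys.

A protocol is *$\varepsilon$-containing* if almost surely every $y_i$ satisfies (2) in attack-free operation. It is *$\varepsilon$-resilient* if this holds under every attack in Assumption 3, with bounded plant and local-controller signals.

The eavesdropper knows the protocol and observes $Z_T=(Z_T^1,\dots,Z_T^G)$. It has no separate view of the leaders. The *leakage* is $I(\omega;Z_T)$.

The eavesdropper may also form an *injection*, that is, a measurable signal $\chi(t)\in[-1,1]$ determined by $Z_t$ and its own independent randomness. The response of a copy of mode $j$ is

$$
\dot\zeta_j=\mathrm i\omega_j\zeta_j+\chi,\qquad \zeta_j(0)=0. \tag{3}
$$

The injection *resonates* with mode $j$ if $\limsup_{T\to\infty}|\zeta_j(T)|/T>0$. This is the mechanism used in [3] against networks that carry such a copy. Here it serves as an operational test of whether an eigenvalue has been disclosed.

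**Problem 1.** Under Assumptions 1–5, find the least growth rate of the leakage among $\varepsilon$-containing protocols, and attain it with an $\varepsilon$-resilient protocol. Determine also when a prescribed set of modes can be protected against all injections.

## III. CONTROL ARCHITECTURE AND MAIN RESULTS

### A. Sufficient Subspaces and the Disclosure Index

A subspace $V\subseteq\mathbb Q^n$ represents the disclosure of the phase combinations $k\cdot\vartheta$ with $k\in V\cap\mathbb Z^n$. These combinations leave $\vartheta$ undetermined up to the group

$$
H_V=\{h\in\mathbb T^n:\ k\cdot h=0 \text{ in }\mathbb T\text{ for all }k\in V\cap\mathbb Z^n\}.
$$

We call $V$ *$\varepsilon$-sufficient* if the hulls that remain possible always have a common point:

$$
\bigcap_{h\in H_V}K_\varepsilon(\vartheta+h)\ne\emptyset\qquad\text{for all }\vartheta\in\mathbb T^n. \tag{4}
$$

Sufficiency is preserved when $V$ or $\varepsilon$ is enlarged. We call $V$ *$\varepsilon$-feasible* if it splits as $V=V^1\oplus\dots\oplus V^G$ with $V^g\subseteq\mathbb Q^{n_g}$, and $\bigoplus_{g\in\mathcal U_i}V^g$ is $\varepsilon$-sufficient for every follower $i$. The *disclosure index* is

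$$
\kappa(\varepsilon)=\min\{\dim V:\ V\text{ is }\varepsilon\text{-feasible}\}. \tag{5}
$$

The space $\mathbb Q^n$ is feasible by Assumption 1, since the position of an upstream leader is a common point in (4).

We also write $\kappa_*(\varepsilon)$ for the least dimension of an $\varepsilon$-sufficient subspace. Then $\kappa_*\le\kappa$, with equality when $G=1$. Both numbers vanish exactly when one fixed point belongs to every $K_\varepsilon(\vartheta)$.

Let $\mathcal S_\varepsilon$ be the set of *selections*, namely the functions $s\in L^2(\mathbb T^n;\mathbb R^m)$ with $s(\vartheta)\in K_\varepsilon(\vartheta)$ almost everywhere. Write $\hat s(k)=\int s(\vartheta)e^{-\mathrm ik\cdot\vartheta}d\vartheta$.

**Lemma 1.** A subspace $V$ is $\varepsilon$-sufficient if and only if some $s\in\mathcal S_\varepsilon$ has $\hat s(k)=0$ for all $k\notin V$. In that case, for every $\nu>0$ there is a real trigonometric polynomial $p$, with frequencies in $V\cap\mathbb Z^n$, such that $p(\vartheta)\in K_{\varepsilon+\nu}(\vartheta)$ for all $\vartheta$.

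*Proof:* Suppose that (4) holds. The intersection in (4) is convex and has a compact graph as a function of $\vartheta$. Its point of least norm is therefore a Borel selection $s$, and $s$ is invariant under $H_V$. If $k\notin V$, choose $h\in\mathbb R^n$ orthogonal to $V$ with $k\cdot h=\pi$. Then $h$ represents an element of $H_V$, and invariance gives $\hat s(k)=-\hat s(k)$.

Conversely, let $\hat s$ be supported in $V$. For each $h\in H_V$, the functions $s$ and $s(\cdot+h)$ have the same Fourier coefficients and so agree almost everywhere. Hence, for almost every $\vartheta$, we have $s(\vartheta)\in K_\varepsilon(\vartheta+h)$ for all $h$ in a countable dense subset of $H_V$. By continuity of $K_\varepsilon$, this holds for all $h\in H_V$. The set of $\vartheta$ at which the intersection is nonempty is closed and has full measure, so it is $\mathbb T^n$.

Finally, let $p=F*s$, where $F$ is a product Fejér kernel. Since $F$ is a probability density and the distance to a convex set is convex,

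$$
\operatorname{dist}(p(\vartheta),K(\vartheta))\le\varepsilon+\int F(h)\max_\ell\|f_\ell(\vartheta-h)-f_\ell(\vartheta)\|\,dh .
$$

The integral tends to zero uniformly in $\vartheta$ as the order of $F$ increases. ∎

### B. An Internal Model Principle for Containment

For a signal $y$, define the finite-time Fourier average

$$
\tilde y_T(\lambda)=\frac1T\int_0^Ty(t)e^{-\mathrm i\lambda t}\,dt .
$$

The next theorem concerns individual trajectories. They need not be stationary or possess a limiting spectrum.

**Theorem 1.** Fix continuous maps $f_\ell$ and $\varepsilon\ge0$. There exist $\delta>0$ and finitely many sets $\mathcal K_1,\dots,\mathcal K_J\subset\mathbb Z^n$, each linearly independent and possibly empty, with the following properties.

(a) A subspace is $\varepsilon$-sufficient if and only if it contains some $\mathcal K_a$. The same sets characterize $\varepsilon'$-sufficiency for all $\varepsilon'>\varepsilon$ close enough to $\varepsilon$.

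(b) Let $\omega$ be nonresonant, let $\theta$ be arbitrary, and let $y$ be $\varepsilon$-contained. For every sufficiently large $T$, there is an index $a$ such that

$$
\|\tilde y_T(k\cdot\omega)\|>\delta\qquad\text{for all }k\in\mathcal K_a. \tag{6}
$$

*Proof:* The set $\mathcal S_\varepsilon$ is bounded, convex, and closed in $L^2$, and hence weakly compact. For each $s\in\mathcal S_\varepsilon$, choose from the support of $\hat s$ a basis $\mathcal K_s$ of the span of that support. By Lemma 1, this span is $\varepsilon$-sufficient. Choose $\delta_s>0$ smaller than $\|\hat s(k)\|$ for every $k\in\mathcal K_s$. Then

$$
\{s'\in L^2:\ \|\hat s'(k)\|>\delta_s\text{ for all }k\in\mathcal K_s\}
$$

is a weakly open neighborhood of $s$. Extract a finite subcover, call its bases $\mathcal K_1,\dots,\mathcal K_J$, and let $\delta$ be the least of its thresholds. We obtain

$$
\mathcal S_\varepsilon\subset U:=\bigcup_{a=1}^J\{s\in L^2:\ \|\hat s(k)\|>\delta\text{ for all }k\in\mathcal K_a\}. \tag{7}
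$$

As $\varepsilon'\downarrow\varepsilon$, the weakly compact sets $\mathcal S_{\varepsilon'}\setminus U$ decrease and have empty intersection. Thus $\mathcal S_{\varepsilon'}\subset U$ for all $\varepsilon'\ge\varepsilon$ close enough to $\varepsilon$. If $V$ is sufficient for such an $\varepsilon'$, Lemma 1 gives an element of $U$ whose coefficients are supported in $V$. Hence $V$ contains some $\mathcal K_a$. Conversely, each $\mathcal K_a$ spans an $\varepsilon$-sufficient space. This proves (a).

Suppose that (b) fails along a sequence $T_b\to\infty$. Let $\mu_b$ be the law of $(\theta+\omega t,y(t))$ when $t$ is uniform on $[0,T_b]$. Since $y$ is bounded, a subsequence converges weakly to a probability measure $\mu$.

By the Kronecker–Weyl theorem, the first marginal of $\mu$ is uniform on $\mathbb T^n$. By (2),

$$
\int\operatorname{dist}(z,K_\varepsilon(\vartheta))\,d\mu(\vartheta,z)=0 .
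$$

Since $K_\varepsilon(\vartheta)$ is closed and convex, the conditional mean $s(\vartheta)=\mathbb E_\mu[z\mid\vartheta]$ belongs to $\mathcal S_\varepsilon$. Along the subsequence, for every $k\in\mathbb Z^n$,

$$
\tilde y_{T_b}(k\cdot\omega)=e^{\mathrm ik\cdot\theta}\int ze^{-\mathrm ik\cdot\vartheta}\,d\mu_b\ \longrightarrow\ e^{\mathrm ik\cdot\theta}\hat s(k).
$$

By (7), some index $a$ satisfies (6) at all late times of the subsequence, a contradiction. ∎

Thus there are finitely many minimal internal models, and a contained follower displays one of them at every large horizon. It may add decoy lines, but the following lemma limits their number. At horizon $T$, the intervals $[b/T,(b+1)/T)$, $b\in\mathbb Z$, are called *cells*.

**Lemma 2.** If $T^{-1}\int_0^T\|y\|^2dt\le P$, then at most $6\pi P/\delta^2$ cells contain a point $\lambda$ with $\|\tilde y_T(\lambda)\|>\delta$.

*Proof:* We follow [14]. Put $Y=\tilde y_T$. On each cell $\mathcal C$,

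$$
\sup_{\mathcal C}\|Y\|^2\le T\int_{\mathcal C}\|Y\|^2+2\int_{\mathcal C}\|Y\|\,\|Y'\| .
$$

Plancherel's identity gives $\int_{\mathbb R}\|Y\|^2\le2\pi P/T$ and $\int_{\mathbb R}\|Y'\|^2\le2\pi PT$. By Cauchy–Schwarz, the sum of the suprema over all cells is at most $2\pi P+4\pi P$. ∎

**Lemma 3.** Let Assumption 4 hold, let $\mathcal J\subset\mathbb Z^n$ be finite, and let $T\ge1$. Suppose that an observation $O$ assigns at most $L'$ cells to each $v\in\mathcal J$. Suppose also that, with probability at least $\pi_0$, there are $D$ linearly independent vectors $v\in\mathcal J$ for which $v\cdot\omega$ lies in a cell assigned to $v$. Then

$$
I(\omega;O)\ge\pi_0D\log T-C,
$$

where $C$ depends only on $\mathcal J$, $L'$, and the law of $\omega$.

*Proof:* For linearly independent $v_1,\dots,v_D$, the vector $(v_1\cdot\omega,\dots,v_D\cdot\omega)$ has a bounded density. Under the product of the laws of $\omega$ and $O$, the stated event therefore has probability $\pi_2\le C'T^{-D}$, with $C'\ge1$. Under the joint law it has probability $\pi_1\ge\pi_0$. Data processing for relative entropy, applied to the indicator of this event, gives

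$$
I(\omega;O)\ge\pi_1\log(1/\pi_2)-1\ge\pi_0D\log T-\log C'-1 .\qquad∎
$$

The first consequence requires no assumption on the protocol.

**Corollary 1.** Let Assumption 4 hold and let $\varepsilon\ge0$.

(a) Let $y$ be any random trajectory that is almost surely $\varepsilon$-contained. Let $\xi$ be a continuous process that is independent of $\omega$ and bounded by a constant. Then

$$
\liminf_{T\to\infty}\frac{I\bigl(\omega;(y+\xi)|_{[0,T]}\bigr)}{\log T}\ge\kappa_*(\varepsilon).
$$

(b) Suppose that $\kappa_*(\varepsilon)\ge1$. For each nonresonant $\omega$, let $\mathbb P_\omega$ be a law on trajectories that are $\varepsilon$-contained for $\omega$ and some phase. Then, for each such $\omega$, the laws $\mathbb P_\omega$ and $\mathbb P_{\omega'}$ are mutually singular for Lebesgue-almost every $\omega'$.

*Proof:* Put $\mathcal K=\bigcup_a\mathcal K_a$, and note that $0\notin\mathcal K$.

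For (a), Lemma 2 shows that $\|\tilde\xi_T\|$ exceeds $\delta/2$ in a bounded number of cells. These cells are independent of $\omega$, so they contain some $k\cdot\omega$, $k\in\mathcal K$, with probability $O(1/T)$. By Theorem 1, with probability tending to one, $y+\xi$ satisfies (6) with threshold $\delta/2$ for some $a$. Moreover, $|\mathcal K_a|\ge\kappa_*$.

By (2), the mean square of $y+\xi$ is eventually below a deterministic constant. Lemma 2 then bounds the number of its cells above $\delta/2$ by a constant $L'$. Assign these cells to every $k\in\mathcal K$ when there are at most $L'$ of them, and assign none otherwise. Lemma 3 applies with $\pi_0\to1$.

For (b), let $\mathcal E$ be the Borel set of pairs $(y,\omega')$ such that, for every sufficiently large integer $T$, (6) holds at $\omega'$ for some $a$. No $\mathcal K_a$ is empty. For a fixed bounded $y$, Lemma 2 shows that the points $\omega'$ of a given ball that satisfy this condition at horizon $T$ have measure $O(1/T)$. By Fatou's lemma, the section of $\mathcal E$ at $y$ is null. By Fubini's theorem, for almost every $\omega'$, the set $\{y:(y,\omega')\in\mathcal E\}$ has $\mathbb P_\omega$-probability zero. By Theorem 1, it has $\mathbb P_{\omega'}$-probability one. ∎

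**Remark 1.** Part (a) uses only the physical output of one follower, so encrypting the links does not remove this leakage. The process $\xi$ may represent observation noise, or a random evasive translation applied to the whole formation. Part (b) excludes infinite-horizon differential privacy between nearby frequency vectors whenever $\kappa_*\ge1$.

### C. Unavoidable Disclosure over the Network

We next show that a line at a combination of several teams' frequencies forces each of those teams to reveal its own contribution.

Fix an $\varepsilon$-containing protocol. For $k\in\mathcal K=\bigcup_a\mathcal K_a$, let $k^g$ be its block for team $g$, padded with zeros to lie in $\mathbb Z^n$. Let $\mathcal J$ be the finite set of all nonzero blocks obtained in this way.

Given $c\in(0,1)$ and a block $v\in\mathcal J$ of team $g$, call a cell $\mathcal C$ *heavy for $v$* if

$$
\mathbb P(v\cdot\omega\in\mathcal C\mid Z_T^g)\ge c .
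$$

There are at most $1/c$ such cells, and they are determined by the eavesdropper's data. Let $X_{T,c}$ be the random set of those $v\in\mathcal J$ for which the true value $v\cdot\omega$ lies in a cell that is heavy for $v$.

**Lemma 4.** Under Assumptions 1, 4, and 5, there is a constant $C_0$, independent of $c$ and of the protocol, such that

$$
\liminf_{T\to\infty}\mathbb P\bigl(\operatorname{span}X_{T,c}\text{ is }\varepsilon\text{-feasible}\bigr)\ge1-C_0c .
$$

*Proof:* Set

$$
L=\Bigl\lceil6\pi\bigl(\max_\ell\|f_\ell\|_\infty+\varepsilon+1\bigr)^2/\delta^2\Bigr\rceil .
$$

For follower $i$, list the cells in which the Fourier average of $y_i$ exceeds $\delta$ in norm. Replace this list by the empty list if it has more than $L$ entries. Let $\mathcal A_{i,k}$ be the event that $k\cdot\omega$ lies in a listed cell.

By Theorem 1 and Lemma 2, with probability tending to one, every follower $i$ has an index $a(i)$ such that

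$$
\mathcal A_{i,k}\text{ occurs for all }k\in\mathcal K_{a(i)}. \tag{8}
$$

Fix $i$, $k\in\mathcal K$, and $g$ with $k^g\ne0$. Condition on $Z_T$, on $\varrho^0$, and on $\omega^{g'}$ for all $g'\ne g$. This fixes the list and the number $(k-k^g)\cdot\omega$. A translate of a cell meets at most two cells, so $\mathcal A_{i,k}$ confines $k^g\cdot\omega$ to at most $2L$ fixed cells.

By Assumptions 4 and 5, the conditional law of $\omega^g$ is its law given $Z_T^g$ alone. Each of these cells that is not heavy has conditional probability less than $c$. Therefore,

$$
\mathbb P\bigl(\mathcal A_{i,k},\ k^g\notin X_{T,c}\bigr)\le2Lc. \tag{9}
$$

If in addition $g\notin\mathcal U_i$, the list and $(k-k^g)\cdot\omega$ are jointly independent of $\omega^g$. Since $k^g\cdot\omega$ has a bounded density,

$$
\mathbb P(\mathcal A_{i,k})=O(1/T). \tag{10}
$$

Take the union of the events in (9) and (10) over all relevant $i,k,g$, together with the failure of (8). Its probability is at most $C_0c+o(1)$, where $C_0=2LMG|\mathcal K|$.

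Outside this union, every nonzero block of every $k\in\mathcal K_{a(i)}$ belongs to $X_{T,c}$ and to a team in $\mathcal U_i$. The space $\operatorname{span}X_{T,c}$ splits by teams, because it is spanned by blocks. Its part over $\mathcal U_i$ contains $\mathcal K_{a(i)}$ and is therefore sufficient. Hence the space is feasible. ∎

**Theorem 2.** Under Assumptions 1, 4, and 5, for every $\varepsilon\ge0$, every $\varepsilon$-containing protocol satisfies

$$
\liminf_{T\to\infty}\frac{I(\omega;Z_T)}{\log T}\ge\kappa(\varepsilon).
$$

*Proof:* When $\operatorname{span}X_{T,c}$ is feasible, $X_{T,c}$ contains $\kappa(\varepsilon)$ linearly independent vectors. Apply Lemma 3 to the heavy cells, with $O=Z_T$ and $L'=1/c$. By Lemma 4, the lower limit is at least $(1-C_0c)\kappa(\varepsilon)$. Let $c\to0$. ∎

### D. Minimum-Disclosure Interface and Physical-Output Containment

We now construct a matching protocol. Its local layer is the virtual-actuator controller of [1].

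**Lemma 5** (consequence of [1, Section III-A and Theorem 1]). Under Assumptions 2 and 3, for every $\gamma>0$ there is a continuous adaptive local controller with the following property. For every bounded Lipschitz command $r_i$, the plant and controller signals are bounded, and

$$
\limsup_{t\to\infty}\|y_i(t)-r_i(t)\|\le\frac{\operatorname{Lip}(r_i)}{\gamma}\sum_{k=1}^md_k^i .
$$

*Proof:* The construction in [1, Section III-A], with the polynomials $(s+\gamma)^{d_k^i}$, gives an admissible command filter. Its transfer matrix is diagonal with entries $(\gamma/(s+\gamma))^{d_k^i}$. Theorem 1 of [1] states that, for every bounded continuous command, the closed loop has a complete solution, all local signals are bounded, and the difference between $y_i$ and the filter output tends to zero.

The impulse response of channel $k$ is a probability density with mean $d_k^i/\gamma$. Up to a decaying transient, the filter error in that channel is therefore at most $\operatorname{Lip}(r_i)\,d_k^i/\gamma$. ∎

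Fix $0\le\varepsilon_0<\varepsilon$ and an $\varepsilon_0$-feasible space $V$ of dimension $D$. Put $\nu=(\varepsilon-\varepsilon_0)/3$. Let the rows of $E^g$ be a basis of the lattice $V^g\cap\mathbb Z^{n_g}$, and set $E=\operatorname{diag}(E^1,\dots,E^G)\in\mathbb Z^{D\times n}$.

By Lemma 1, each follower has a trigonometric polynomial $p_i$ on $\mathbb R^D$, depending only on the blocks in $\mathcal U_i$, such that

$$
\operatorname{dist}\bigl(p_i(E\vartheta),K(\vartheta)\bigr)\le\varepsilon_0+\nu\qquad\text{for all }\vartheta. \tag{11}
$$

Let $c_p>0$ be a common Lipschitz constant of the $p_i$ for the maximum norm on $\mathbb R^D$, and put $q=\nu/(2c_p)$. Represent $\theta$ in $[0,2\pi)^n$. With the floor taken entrywise, define

$$
Q_{-1}=\lfloor E\theta/q\rfloor,\qquad Q_b=\lfloor2^bE\omega/q\rfloor\quad(b\ge0).
$$

Note that $Q_b-2Q_{b-1}\in\{0,1\}^D$ for $b\ge1$.

The network interface operates as follows.

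1. At time $0$, each leader sends its team's blocks of $Q_{-1}$ and $Q_0$.
2. At time $2^{b-1}$, for $b\ge1$, it sends its team's block of $Q_b-2Q_{b-1}$.
3. Each follower forwards every new message on receipt.

Let $\sigma$ be the continuous piecewise affine signal with nodes

$$
\sigma(0)=qQ_{-1},\qquad \sigma(2^b)=q(Q_{-1}+Q_b)\quad(b\ge0).
$$

Each node value is available at the start of the interval that it closes. Follower $i$ can thus compute its upstream blocks of $\sigma$ causally. It applies the controller of Lemma 5 to the command

$$
r_i(t)=p_i(\sigma(t)). \tag{12}
$$

Let $\bar\omega$ be the maximum of $\|E\omega\|_\infty$ on the support of $\omega$. The bandwidth is chosen so that $\gamma\ge c_p(\bar\omega+q)\sum_kd_k^i/\nu$.

**Theorem 3.** Under Assumptions 1–4, this protocol satisfies Assumption 5 and is $\varepsilon$-resilient. Its records are functions of $(E\omega,\theta)$ alone, and

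$$
I(\omega,\theta;Z_T)\le D\log T+O(1).
$$

If $D=0$, no message is sent.

*Proof:* At each node, $\sigma(t)$ differs from $E(\theta+\omega t)$ by at most $2q$ in the maximum norm. Both signals are affine between nodes, so the bound holds for all $t$. By (11), (12), and the choice of $q$,

$$
\operatorname{dist}\bigl(r_i(t),K(\theta+\omega t)\bigr)\le\varepsilon_0+2\nu .
$$

The entries of $2^bE\omega-qQ_b$ lie in $[0,q)$, and every interpolation interval has length at least one. The slope of $\sigma$ therefore differs from $E\omega$ by at most $q$. Thus $r_i$ is bounded and $\operatorname{Lip}(r_i)\le c_p(\bar\omega+q)$. Lemma 5 adds a residual of at most $\nu$ under every admissible attack, which proves (2) and boundedness.

Each team's messages depend only on its own data, and follower $i$ uses only the teams in $\mathcal U_i$. This gives Assumption 5.

The pair $(Q_{-1},Q_0)$ takes finitely many values. By time $T\ge1$, it has been followed by $D(\lfloor\log T\rfloor+1)$ bits. The entropy of $Z_T$ is therefore at most $D\log T+O(1)$, and it bounds the mutual information. ∎

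The two bounds combine to give the optimal rate.

**Corollary 2.** Let Assumptions 1–5 hold. For every $\varepsilon>0$ outside a set of at most $n$ values,

$$
\min_{\varepsilon\text{-containing protocols}}\ \limsup_{T\to\infty}\frac{I(\omega;Z_T)}{\log T}=\kappa(\varepsilon),
$$

and an $\varepsilon$-resilient protocol attains the minimum. Moreover, $\kappa(\varepsilon)=\kappa(0)$ for all sufficiently small $\varepsilon>0$.

*Proof:* The function $\kappa$ is nonincreasing with values in $\{0,\dots,n\}$, so it has at most $n$ discontinuities. At any other $\varepsilon>0$, choose $\varepsilon_0<\varepsilon$ with the same index and apply Theorems 2 and 3. The last claim follows from Theorem 1(a) at $\varepsilon=0$. ∎

**Remark 2.** Unlike the tuning in [1], this design uses the output maps and the frequency range. For several teams it also uses the sets $\mathcal U_i$. At $\varepsilon=0$ and at a discontinuity of $\kappa$, the lower bound still holds, and Theorem 3 gives leakage at most $\kappa(\varepsilon)\log T+O(1)$ with any larger residual. Attainment at these exceptional residuals themselves is not claimed.

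### E. Protection against Resonant Injections

Disclosing a combination of frequencies does not necessarily disclose any one of them. For a nonempty set $\mathcal P\subseteq\{1,\dots,n\}$ of critical modes, define

$$
\varepsilon_{\mathcal P}=\inf\{\varepsilon\ge0:\ \text{some }\varepsilon\text{-feasible space contains no }e_j\text{ with }j\in\mathcal P\}.
$$

This number is finite, because $\{0\}$ is feasible for large $\varepsilon$.

**Theorem 4.** Let Assumptions 1–5 hold.

(a) If $\varepsilon>\varepsilon_{\mathcal P}$, there is an $\varepsilon$-resilient protocol under which every injection satisfies $\zeta_j(T)/T\to0$ almost surely, for all $j\in\mathcal P$.

(b) If $0\le\varepsilon<\varepsilon_{\mathcal P}$, there is $c_*>0$ such that every $\varepsilon$-containing protocol admits an injection with

$$
\max_{j\in\mathcal P}\ \limsup_{T\to\infty}\frac{|\zeta_j(T)|}{T}\ge c_*\qquad\text{almost surely.}
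$$

*Proof:* By (3), $|\zeta_j(T)|/T=|\tilde\chi_T(\omega_j)|$.

For (a), choose $\varepsilon_0<\varepsilon$ and an $\varepsilon_0$-feasible space $V$ that contains no $e_j$ with $j\in\mathcal P$. Use the protocol of Theorem 3, and fix $j\in\mathcal P$. The rows of $E$ together with $e_j$ are linearly independent, so $(E\omega,\omega_j)$ has a density. Conditional on $E\omega$, $\theta$, and the eavesdropper's randomness, the entire signal $\chi$ is fixed, while $\omega_j$ still has a density.

For a fixed $\chi$, Plancherel's identity gives

$$
\sum_{b\ge1}\int_{\mathbb R}|\tilde\chi_{b^2}(\lambda)|^2d\lambda\le\sum_{b\ge1}\frac{2\pi}{b^2}<\infty .
$$

Hence $\tilde\chi_{b^2}(\lambda)\to0$ for almost every $\lambda$. Between $b^2$ and $(b+1)^2$, the quantity $T\tilde\chi_T(\lambda)$ changes by at most $2b+1$. Thus $\tilde\chi_T(\lambda)\to0$ for almost every $\lambda$, which proves (a).

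For (b), every $\varepsilon$-feasible space contains some $e_j$ with $j\in\mathcal P$. For each subset $X\subseteq\mathcal J$ with feasible span, fix a representation

$$
e_{j(X)}=\sum_{v\in X}\beta_{X,v}\,v,\qquad j(X)\in\mathcal P .
$$

Choose $\beta\ge1$ with $\sum_v|\beta_{X,v}|\le\beta$ for all such $X$. This constant does not depend on the protocol.

Set $\chi=0$ on $[0,1)$. At each time $T=2^b$, $b\ge0$, the eavesdropper performs the following steps with fresh randomness.

1. It draws $c\in\{1/2,1/4,\dots\}$, choosing the value $c$ with probability $c$.
2. It lists all numbers $\sum_{v\in X}\beta_{X,v}\lambda_v$, where $X$ has feasible span and each $\lambda_v$ is the left endpoint of a cell that is heavy for $v$.
3. It picks an entry $\hat\lambda$ uniformly, injects $\cos\hat\lambda t$ on $[T,T+T/\beta)$, and injects zero until time $2T$. If the list is empty, it injects zero throughout.

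The list has at most $(2/c)^{|\mathcal J|}$ entries. Call a round successful if $|\hat\lambda-\omega_j|\le\beta/T$ for some $j\in\mathcal P$. Whenever $\operatorname{span}X_{T,c}$ is feasible, the list for $c$ contains a successful entry.

Fix a dyadic $c$. By Lemma 4 and the reverse Fatou lemma, with probability at least $1-C_0c$, the space $\operatorname{span}X_{2^b,c}$ is feasible for infinitely many $b$. Conditional on the secrets and all records, the rounds are independent. Each of those rounds succeeds with probability at least $c\,(c/2)^{|\mathcal J|}$. The second Borel–Cantelli lemma then gives infinitely many successes with probability at least $1-C_0c$. The strategy does not depend on the value fixed in this argument, so letting $c\to0$ gives probability one.

In a successful round, the phase $(\hat\lambda-\omega_j)t$ varies by at most one over the injection interval. Almost surely every $\omega_j$ is nonzero. Hence, in all sufficiently late successful rounds,

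$$
\left|\int_T^{T+T/\beta}\cos(\hat\lambda t)\,e^{-\mathrm i\omega_jt}dt\right|
\ge\frac{T\cos(1/2)}{2\beta}-\frac1{|\hat\lambda+\omega_j|}\ge\frac T{3\beta}.
$$

At one of the two endpoints, $|\zeta_j|$ is therefore at least $T/(6\beta)$. Both endpoints are at most $2T$, and some $j\in\mathcal P$ occurs infinitely often. This proves (b) with $c_*=1/(12\beta)$. ∎

## IV. ANALYTICAL EXAMPLES

Three families illustrate the roles of the formation's size, its deformation, and the graph.

### A. Rigid Formations

Let $G=1$ and

$$
f_\ell(\vartheta)=c_\ell+\sum_{j=1}^no_j(\vartheta_j),
$$

where each $o_j:\mathbb T\to\mathbb R^m$ is continuous with zero mean. For a linear exosystem, $o_j(\mathbb T)$ is a possibly degenerate ellipse. Put $\Pi=\operatorname{co}\{c_\ell\}+\varepsilon\mathbb B$. Call a set $S$ of modes *absorbable* if some translate of the Minkowski sum $-\sum_{j\in S}o_j(\mathbb T)$ lies in $\Pi$.

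**Proposition 1.** A set $S$ is absorbable if and only if some $\varepsilon$-sufficient space meets $\operatorname{span}\{e_j:j\in S\}$ only at zero. Consequently,

$$
\kappa(\varepsilon)=n-\max\{|S|:\ S\text{ is absorbable}\}.
$$

*Proof:* If $z-\sum_{j\in S}o_j(\mathbb T)\subseteq\Pi$, then $z+\sum_{j\notin S}o_j(\vartheta_j)$ is a selection. By Lemma 1, $\operatorname{span}\{e_j:j\notin S\}$ is sufficient.

Conversely, let $V$ be sufficient and meet $\operatorname{span}\{e_j:j\in S\}$ only at zero. Take a selection $s$ with coefficients supported in $V$. Average the inclusion $s(\vartheta)-\sum_jo_j(\vartheta_j)\in\Pi$ over the coordinates outside $S$. The average of $s$ is the constant $\hat s(0)$, and $\Pi$ is convex. Thus $\hat s(0)-\sum_{j\in S}o_j(\vartheta_j)\in\Pi$ almost everywhere, and hence everywhere by continuity.

The formula follows because every subspace has a complement spanned by standard basis vectors. ∎

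For scalar outputs, sinusoidal amplitudes $a_1\ge\dots\ge a_n>0$, and a formation of half-width $\rho$, this gives

$$
\kappa(\varepsilon)=\min\Bigl\{D\ge0:\ \sum_{j>D}a_j\le\rho+\varepsilon\Bigr\},\qquad
\varepsilon_{\{j\}}=\max\{a_j-\rho,\,0\}.
$$

### B. A Deforming Formation with a Nonlinear Internal Model

When the hull deforms, disclosing a subset of the modes can be far from optimal, even for linear leaders. Let $G=1$, $m=1$, $n\ge2$, and $\alpha=\pi/(2n)$. Consider the $2n$ leaders

$$
f_{j,\pm}(\vartheta)=\sum_{k=1}^n\sin\vartheta_k\ \pm\ A(\cos\vartheta_j-\cos\alpha),\qquad j=1,\dots,n .
$$

**Proposition 2.** Let $A$ be sufficiently large and let $0\le\varepsilon<\sin\alpha$. Then $\operatorname{span}\{(1,\dots,1)\}$ is $\varepsilon$-sufficient, whereas no proper coordinate subspace is. In particular, $\kappa(\varepsilon)=1$ and $\varepsilon_{\{1,\dots,n\}}=0$.

*Proof:* The hull is the interval with center $u(\vartheta)=\sum_k\sin\vartheta_k$ and half-width $A\,w(\vartheta)$, where $w(\vartheta)=\max_j|\cos\vartheta_j-\cos\alpha|$. The zero set of $w$ is $\Sigma=\{-\alpha,\alpha\}^n$. Since the zeros of $\cos(\cdot)-\cos\alpha$ are simple, $w\ge c_1\operatorname{dist}(\cdot,\Sigma)$ for some $c_1>0$.

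Define the Lipschitz function

$$
s(\vartheta)=\frac{\sin\alpha}{\alpha}\arcsin\bigl(\sin(\vartheta_1+\dots+\vartheta_n)\bigr).
$$

On $\Sigma$, the sum of the angles lies in $[-\pi/2,\pi/2]$, so $s=u$ there. Hence $|s-u|\le c_2\operatorname{dist}(\cdot,\Sigma)$ for some $c_2$, and $s$ is a selection of $K$ when $A\ge c_2/c_1$. Its coefficients are supported on the multiples of $(1,\dots,1)$, so Lemma 1 gives the first claim.

If a coordinate subspace $V$ omits $e_j$, then $H_V$ contains the $j$th coordinate circle. At two points of $\Sigma$ that differ only in coordinate $j$, the hulls are singletons at distance $2\sin\alpha$. Their $\varepsilon$-neighborhoods are disjoint, so (4) fails. ∎

Every fixed convex combination of these leaders contains each $\sin\vartheta_j$ with coefficient one. Under the protocol of [1], every follower's output therefore has a line at each of the $n$ frequencies. In contrast, Theorem 3 achieves any positive residual with messages that depend on $\omega$ only through $\omega_1+\dots+\omega_n$. By the proof of Theorem 4(a), every injection then almost surely fails to resonate with any of the $n$ modes.

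### C. Independent Leaders and the Network Topology

Let each leader be its own team, with $m=1$, $f_\ell(\vartheta)=\cos\vartheta_\ell$, and $0\le\varepsilon<1$. The hull can equal $\{1\}$ or $\{-1\}$, so the zero subspace is not sufficient. Any subspace containing some $e_\ell$ is sufficient, since $f_\ell$ is a selection.

By (5), $\kappa(\varepsilon)$ is the least number of leaders from which all followers can be reached. Only those leaders need to transmit. Computing the index on general digraphs therefore contains the set-cover problem and is NP-hard [17].

## V. CONCLUSION

This work characterized what output containment discloses about quasi-periodic leaders with public output maps and continuously distributed secret frequencies. Unless a motionless follower is already contained, every protocol leaks an unbounded amount of information. For all but finitely many positive residuals, the optimal leakage is $(\kappa+o(1))\log_2T$ bits, and it is attained under the actuator attacks of [1]. The same geometric condition gives the residual threshold for protecting individual modes from resonant injections. Attainability at the exceptional residuals remains open, as does the corresponding law for chaotic or individually maneuvering leaders.
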